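\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cP}{\mathcal P_{\xi,L,\gamma,M}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\diver}{div}

\title{Differentially Private Score Estimation from Two Noisy Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based methods are often trained on sensitive data, which raises the question of how accurately a score can be estimated under differential privacy. For $d$-dimensional sub-Gaussian distributions with locally $\gamma$-H\"older scores, Gao, Hung, Wu and Yu recently gave a polynomial-time $(\alpha,\beta)$-private estimator with risk $O(r_n\log^2 n)$, where $r_n=\max(n^{-2\gamma/(d+2\gamma+2)},(n\alpha)^{-2\gamma/(d+\gamma+1)})$. Their proof combines splines, chaining, the exponential mechanism and a mixing theorem for Langevin Monte Carlo.

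We give a short elementary proof of a stronger guarantee. One noisy histogram chooses the local mesh of a second, and the score is estimated by log-ratios of adjacent counts. The analysis rests on the mean value theorem and Chebyshev's inequality. The estimator is $(\alpha,0)$-private, takes $O(n)$ time and has risk $O(r_n)$, so $r_n$ is the minimax rate with no logarithmic gap. Two independent supplements give short proofs of the lower bound and of the guarantee for the original Langevin estimator.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Score estimation and its applications}

The gradient $s=\nabla\log\rho$ of the logarithm of a density $\rho$ is called its \emph{score}. Estimates of the score are used to fit unnormalized models \citep{hyv} and to drive the samplers of generative models \citep{song}. For sub-Gaussian distributions on $\R^d$ with Lipschitz scores, \citet{wwy} showed that the best density-weighted squared error obtainable from $n$ samples is $n^{-2/(d+4)}$, up to logarithmic factors.

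\subsection{Privacy considerations}

A published score estimate can reveal the records on which it was trained. Differential privacy \citep[DP,][]{dmns} limits this leakage, and \citet{ghwy} determined its statistical cost up to logarithmic factors. Their main theorem concerns sub-Gaussian distributions with locally $\gamma$-H\"older scores. It provides, for $\beta>0$, a polynomial-time $(\alpha,\beta)$-DP estimator with risk $O(r_n\log^2n)$, where
\begin{equation}\label{eq:rate}
 r_n=\max\big(n^{-2\gamma/(d+2\gamma+2)},\,(n\alpha)^{-2\gamma/(d+\gamma+1)}\big).
\end{equation}
They also prove a lower bound of order $r_n$.

Their proof of the upper bound is the only one we know. It applies the exponential mechanism to the score matching loss on a polytope of spline coefficients. The analysis needs spline approximation and sensitivity bounds, an entropy integral, the Gibbs variational formula, and the mixing theorem of \citet{bel} for projected Langevin Monte Carlo (LMC). Private density estimation, by contrast, can be done with a noisy histogram. This suggests a question:
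\begin{center}
\emph{Can the optimal private score estimate be read directly from noisy counts?}
\end{center}

\subsection{Our contributions}

\paragraph{An elementary proof of the upper bound.}
We show that it can, using two observations. First, the log-ratio of the masses of two adjacent cells of width $h$, divided by $h$, equals a coordinate of the score up to $O(h^\gamma)$. Second, suppose that each unit cube $Q$ is given the mesh suited to the number of samples it contains. Its contribution to the risk is then at most $r_n\rho(Q)^{1/3}$ times a factor exponential in its distance from the origin. These contributions are summable because the tails are sub-Gaussian.

\paragraph{A stronger conclusion.}
The resulting Theorem~\ref{thm:upper} has the same distribution class and loss as the theorem of \citet{ghwy}. It removes the factor $\log^2n$, allows $\beta=0$, and reduces the running time to $O(n)$. It also holds for all $n\ge2$ and $\alpha>0$ with a single constant, so $\alpha$ may shrink with $n$.

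\subsection{Other related works}

\paragraph{Private histograms and lower bounds.}
Histograms with Laplace noise were analyzed as density estimators by \citet{wz} and \citet{bd}. Subdividing each cell of a coarse grid according to its noisy count is the \emph{adaptive grid} method of \citet{qyl}, who designed it for range queries on planar data. Steps I and II of our estimator use their method with a different subdivision rule. What we add is its use for the score and the accompanying risk analysis. Our proof of the lower bound is the usual hypercube argument of Assouad \citep[see][]{tsy}, with the total variation contraction bound of \citet{bd}. As in \citet{ghwy}, the hypotheses are perturbations of a Gaussian by small bumps.

\paragraph{Score estimation.}
\citet{dou} obtain non-private rates without logarithmic factors for compactly supported densities that are bounded below. Our analysis reduces to a similar situation on each unit cube. Choosing a local bandwidth from a pilot density estimate is classical \citep{abr}, and \citet{lewis} use locally adaptive bandwidths for the scores of univariate log-concave densities. Ratios of neighboring masses are a familiar substitute for the score on discrete spaces \citep{meng}. Under DP, \citet{ba} use a clipped kernel estimate of the score to locate modes, near which the density is bounded below.

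\subsection{Organization}

Section~\ref{sec:prelim} recalls the Laplace mechanism, Section~\ref{sec:main} states the estimator and the results, and Section~\ref{sec:disc} discusses limitations. The whole proof of Theorem~\ref{thm:upper} is in Appendices~\ref{app:score} and~\ref{app:upper}. It uses neither Appendix~\ref{app:lower}, which proves the lower bound, nor Appendix~\ref{app:lmc}, which treats the original LMC estimator.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\ldots,e_d$ for the standard basis, $\Proj_I$ for projection onto a closed convex set $I$, and $\TV$ for total variation distance. For a set $A$, put $\rho(A)=\int_A\rho$. The positive constants $c,C$ may change between occurrences. They, and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(d,\xi,L,\gamma,M)$. In running times, arithmetic operations, rounding, elementary functions and Laplace draws have unit cost.

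\section{Preliminaries}\label{sec:prelim}

\begin{defn}[$(\alpha,\beta)$-DP]
A randomized map $\mathcal A$ on datasets of size $n$ is $(\alpha,\beta)$-DP if $\P(\mathcal A(\mathcal D)\in E)\le e^\alpha\P(\mathcal A(\mathcal D')\in E)+\beta$ whenever $E$ is measurable and $\mathcal D,\mathcal D'$ differ in one observation.
\end{defn}

Further processing of the output, without access to the changed observation, preserves this inequality. A \emph{noisy count} of a set is the number of observations in it plus an independent Laplace variable with density $\frac\alpha4e^{-\alpha|u|/2}$. The added noise has mean zero and variance $8/\alpha^2$.

\begin{lem}[Laplace mechanism, \citealp{dmns}]\label{lem:laplace}
Releasing the noisy counts of finitely many fixed disjoint sets is $(\alpha,0)$-DP.
\end{lem}
\begin{proof}
Changing one observation moves the vector of counts by at most $2$ in $\ell_1$. The output density therefore changes by a factor of at most $e^\alpha$.
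\end{proof}

\section{Differentially private score estimation}\label{sec:main}

\subsection{Problem setup}

We use the class and the loss of \citet{ghwy}.

\begin{defn}[Distribution class]
Let $\xi,L,M>0$ and $\gamma\in(0,1]$. The class $\cP$ consists of the positive $C^1$ densities $\rho$ on $\R^d$ for which $X\sim\rho$ and $s=\nabla\log\rho$ satisfy
\begin{enumerate}
\item $\|\E X\|\le M$ and $\E e^{\langle w,X-\E X\rangle}\le e^{\xi^2\|w\|^2/2}$ for all $w\in\R^d$;
\item $\|s(x)-s(y)\|\le L\|x-y\|^\gamma$ whenever $\|x-y\|\le1$.
\end{enumerate}
\end{defn}

We observe i.i.d.\ samples $X_1,\ldots,X_n$ from some $\rho\in\cP$, and the loss of an estimate $\hat s$ is
\[
 R(\hat s,\rho)=\int\|\hat s(x)-s(x)\|^2\rho(x)\dd x.
\]

\subsection{DP score estimator based on two histograms}\label{sec:estimator}

A unit cube that holds $t$ samples will be cut into about
\[
 m(t)=\min\big(t^{1/(d+2\gamma+2)},\,(t\alpha)^{1/(d+\gamma+1)}\big)
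\]
cells along each axis. Note that the rate \eqref{eq:rate} is $r_n=m(n)^{-2\gamma}$. Let $k=\lfloor n/2\rfloor$ and $Q_z=z+[0,1)^d$ for $z\in\Z^d$. Call $Q_z$ \emph{active} if it meets $[-T,T]^d$, where $T=M+\xi\sqrt{2\log n}$.

\paragraph{Step I: Coarse histogram.}
Using $X_1,\ldots,X_k$, compute a noisy count $N(Q_z)$ of every active cube.

\paragraph{Step II: Fine histogram.}
Cut each active cube $Q_z$ into $m_z^d$ half-open cubic cells of side $1/m_z$, where
\[
 m_z=\Big\lceil2\sqrt d+m\big(\Proj_{[0,n]}N(Q_z)\big)\Big\rceil.
\]
Using $X_{k+1},\ldots,X_{2k}$, compute a noisy count $N(A)$ of every cell $A$.

\paragraph{Step III: Log-ratios.}
Let $x$ lie in a cell $A\subset Q_z$, and let $1\le j\le d$. Take $(A^-,A^+)=(A,A+e_j/m_z)$ if both cells lie in $Q_z$, and $(A^-,A^+)=(A-e_j/m_z,A)$ otherwise. Define
\begin{equation}\label{eq:estimator}
 \hat s_j(x)=\Proj_{[-B_z,B_z]}\Big(m_z\log\frac{N(A^+)}{N(A^-)}\Big),
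 \qquad B_z=L\big(1+M+(\xi+1)\sqrt d+\|z\|\big).
\end{equation}
If one of the two counts is not positive, or if $x$ lies in an inactive cube, set $\hat s_j(x)=0$.

\subsection{DP minimax risk}

\begin{thm}\label{thm:upper}
For every $n\ge2$ and $\alpha>0$, the estimator $\hat s$ of Section~\ref{sec:estimator} is $(\alpha,0)$-DP, and hence $(\alpha,\beta)$-DP for every $\beta\in[0,1]$. It can be built in time $O(n)$ and evaluated at any point in time $O(1)$, and
\[
 \sup_{\rho\in\cP}\E\,R(\hat s,\rho)\le C\min(1,r_n).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The matching lower bound is due to \citet{ghwy}, who state it for $L\xi^2>2$, $M\ge\sqrt d\,\xi$ and large $n$. We include a version that is uniform in $n$ and $\alpha$.

\begin{thm}\label{thm:lower}
Suppose that $L\xi^2>1$, $\alpha>0$ and $0\le\beta\le\min(\alpha,1)$. For every $n\ge1$, every $(\alpha,\beta)$-DP estimator $\tilde s$ satisfies
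\[
 \sup_{\rho\in\cP}\E\,R(\tilde s,\rho)\ge c\min(1,r_n),
\]
where $c$ does not depend on $M$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Under these conditions the private minimax risk is therefore of exact order $\min(1,r_n)$. Taking $\alpha=\gamma=1$ in Theorem~\ref{thm:upper} gives risk $O(n^{-2/(d+4)})$. For distributions with bounded mean, this also removes the logarithmic factor from the non-private bound of \citet{wwy}.

\begin{rem}
\citet{ghwy} phrase their upper bound as a guarantee for their own algorithm. Theorem~\ref{thm:upper} replaces the algorithm and strengthens the privacy, time and risk guarantees. So that their statement is also covered literally, Proposition~\ref{prop:lmc} in Appendix~\ref{app:lmc} proves it for their algorithm, without covering numbers, chaining or the variational formula.
\end{rem}

\section{Discussion}\label{sec:disc}

The difficulty in using a histogram for private score estimation is that the Laplace noise has the same size in every cell, while the score divides by the density. Widening the cells where the density is low resolves it.

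We have not optimized the constant in Theorem~\ref{thm:upper}, and the one our proof gives grows rapidly with $d$ and the class parameters. Like the spline estimator, ours takes those parameters as inputs. Unlike the spline estimator, it is piecewise constant. We do not revisit the application to diffusion models in \citet{ghwy}, whose proof uses the smoothness of the fitted spline.

\appendix

\section{Properties of the score function}\label{app:score}

A growth bound like (i) below also appears in \citet{ghwy}, with essentially the same proof.

\begin{lem}\label{lem:score}
Let $\rho\in\cP$.
\begin{enumerate}
\item[(i)] For all $x$, $\|s(x)\|\le L(1+M+\xi\sqrt d+\|x\|)$. In particular, $\|s\|\le B_z$ on $Q_z$.
\item[(ii)] Let $A^-$ be a translate of $[0,h)^d$ with $2\sqrt d\,h\le1$, and let $A^+=A^-+he_j$. For all $x\in A^-\cup A^+$,
\[
 \Big|\frac1h\log\frac{\rho(A^+)}{\rho(A^-)}-s_j(x)\Big|\le L(2\sqrt d\,h)^\gamma.
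\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Cutting a segment into pieces of length at most one gives $\|s(x)-s(y)\|\le L(1+\|x-y\|)$. Hence $\nabla\rho=s\rho$ is integrable, and $\E s(X)=\int\nabla\rho=0$. Since $\E\|X\|\le M+\xi\sqrt d$, the claim follows from $\|s(x)\|=\|\E[s(x)-s(X)]\|\le L(1+\|x\|+\E\|X\|)$.

(ii) Put $\Delta=L(2\sqrt d\,h)^\gamma$. The box $A^-\cup A^+$ has diameter at most $2\sqrt d\,h\le1$, so $|s_j-s_j(x)|\le\Delta$ on it. By the mean value theorem for $\log\rho$, every $y\in A^-$ satisfies
\[
 e^{h(s_j(x)-\Delta)}\rho(y)\le\rho(y+he_j)\le e^{h(s_j(x)+\Delta)}\rho(y).
\]
Integrate over $y\in A^-$ and take logarithms.
\end{proof}

\section{Proofs for differentially private score estimation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The function $m$ is increasing, and both exponents in its definition are at most $1/(2+\gamma)$. Thus, for $t>0$ and $0<u\le1$,
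\begin{equation}\label{eq:m}
 t\ge m(t)^{d+2\gamma+2},\qquad t\alpha\ge m(t)^{d+\gamma+1},\qquad m(ut)\ge u^{1/(2+\gamma)}m(t).
\end{equation}
Fix $\rho\in\cP$. For $u\ge0$, the Chernoff bound gives mass at most $e^{-u^2/(2\xi^2)}$ to each half-space $\{\pm x_j\ge M+u\}$. Hence $\rho(Q_z)\le Ce^{-c\|z\|^2}$ for all $z$, and $\rho(Q_z)\le1/n$ if $Q_z$ is inactive.

\begin{lem}[Error on one cube]\label{lem:cube}
Let $z\in\Z^d$, $t=k\rho(Q_z)$ and $\bar m=m(t)$. For all $x\in Q_z$ and $1\le j\le d$,
\[
 \E|\hat s_j(x)-s_j(x)|^2\le Ce^{C\|z\|}\min(1,\bar m^{-2\gamma}).
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:score}(i), the error never exceeds $2B_z\lesssim1+\|z\|$. This settles the case $\bar m\le1$, which includes all inactive cubes. Assume from now on that $\bar m>1$.

For $A$ equal to $Q_z$ or to one of its cells, let $\delta(A)=|N(A)/(k\rho(A))-1|$ be the relative error of its noisy count. Adding the binomial and Laplace variances gives
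\begin{equation}\label{eq:var}
 \E\,\delta(A)^2\le\frac1{k\rho(A)}+\frac8{(k\alpha\rho(A))^2}.
\end{equation}
For a cell, this holds conditionally on Step I, because Step II uses fresh samples and noise. By Chebyshev's inequality and \eqref{eq:m},
\[
 \P\big(\delta(Q_z)>1/2\big)\le\frac4t+\frac{32}{(t\alpha)^2}\le36\,\bar m^{-2\gamma}.
\]
This event therefore contributes at most $144B_z^2\bar m^{-2\gamma}$ to the mean squared error.

Now condition on an outcome of Step I with $\delta(Q_z)\le1/2$. Then $N(Q_z)\in[t/2,3t/2]\subset[0,n]$, so $m_z\asymp\bar m$. Since $\log\rho$ varies by at most $\sqrt d\,B_z$ on $Q_z$, the two cells in \eqref{eq:estimator} satisfy $k\rho(A^\pm)\ge e^{-\sqrt dB_z}\,t\,m_z^{-d}$. Put $\delta=\delta(A^-)+\delta(A^+)$. By \eqref{eq:var} and \eqref{eq:m},
\begin{equation}\label{eq:delta}
 \E\,\delta^2\lesssim e^{2\sqrt dB_z}\Big(\frac{\bar m^d}{t}+\frac{\bar m^{2d}}{(t\alpha)^2}\Big)\le2e^{2\sqrt dB_z}\,\bar m^{-2\gamma-2}.
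\end{equation}
We claim that
\begin{equation}\label{eq:error}
 |\hat s_j(x)-s_j(x)|\le L(2\sqrt d/m_z)^\gamma+(2m_z+4B_z)\,\delta.
\end{equation}
If $\delta>1/2$, the right side exceeds $2B_z$. If $\delta\le1/2$, both counts are positive and $|\log N(A^\pm)-\log(k\rho(A^\pm))|\le2\delta(A^\pm)$. Then \eqref{eq:error} follows from Lemma~\ref{lem:score}(ii), because projecting onto an interval that contains $s_j(x)$ cannot increase the error. Squaring \eqref{eq:error} and applying \eqref{eq:delta} proves the lemma.
\end{proof}

\paragraph{Risk.}
We have $k\ge n/3$ and $2\gamma/(2+\gamma)\le2/3$, so \eqref{eq:m} gives $m(k\rho(Q_z))^{-2\gamma}\le(3/\rho(Q_z))^{2/3}r_n$. Integrating Lemma~\ref{lem:cube} against $\rho$ yields
\[
 \E\,R(\hat s,\rho)\lesssim\min(1,r_n)\sum_{z\in\Z^d}e^{C\|z\|}\rho(Q_z)^{1/3}
 \lesssim\min(1,r_n)\sum_{z\in\Z^d}e^{C\|z\|-c\|z\|^2}\lesssim\min(1,r_n).
\]

\paragraph{Privacy.}
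A changed observation enters at most one histogram. If it enters the first, apply Lemma~\ref{lem:laplace} to Step I; the later steps are post-processing. If it enters the second, the law of Step I is unchanged, and Lemma~\ref{lem:laplace} applies to Step II conditionally on Step I.

\paragraph{Running time.}
There are $O((\log n)^{d/2})$ active cubes, and $m_z\lesssim n^{1/(d+2)}$ for each. The number of cells is thus $O(n^{d/(d+2)}(\log n)^{d/2})=O(n)$. Rounding locates the cube and cell of any point in time $O(1)$. This completes the proof of Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Distribution construction.}
Choose $\sigma^2\in(1/L,\xi^2)$, and let $\varphi$ be the density of $\mathsf N(0,\sigma^2I_d)$. Fix a nonzero $g\in C_c^\infty((0,1)^d)$ with $\int g=0$ and $\int xg(x)\dd x=0$, such as the Laplacian of a bump function. Let $q=\lceil m(n)\rceil$ and $\omega=\epsilon q^{-1-\gamma}$, where $\epsilon>0$ is a small constant. In this proof, $c$ and $C$ depend on neither $\epsilon$ nor $M$. For $I=\{0,\ldots,q-1\}^d$ and $\vartheta\in\{0,1\}^I$, define
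\[
 \rho_\vartheta(x)=\varphi(x)+\omega\sum_{i\in I}\vartheta_i\,g(qx-i).
\]
The $i$-th summand is supported inside $A_i=(i+[0,1]^d)/q$. For small $\epsilon$, $\rho_\vartheta$ is a positive density with mean zero, and $\rho_\vartheta\ge c$ on $[0,1]^d$. The derivatives of $v_\vartheta=\log(\rho_\vartheta/\varphi)$ of order $l=0,1,2$ are bounded by $C\omega q^l$, so
\[
 \|\nabla v_\vartheta(x)-\nabla v_\vartheta(y)\|\le C\omega q\min(1,q\|x-y\|)\le C\epsilon\|x-y\|^\gamma.
\]
The score $s_\vartheta(x)=-x/\sigma^2+\nabla v_\vartheta(x)$ thus has local H\"older constant at most $\sigma^{-2}+C\epsilon\le L$.

For $w\in\R^d$, the probability density proportional to $e^{\langle w,x\rangle}\rho_\vartheta(x)$ is at most $e^{2\|v_\vartheta\|_\infty}\varphi(x-\sigma^2w)$. Its covariance is therefore at most $e^{C\epsilon}\sigma^2I_d\preceq\xi^2I_d$. This covariance is the Hessian at $w$ of the log-moment generating function of $\rho_\vartheta$, so Taylor's theorem gives the sub-Gaussian condition. Hence $\rho_\vartheta\in\cP$.

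\paragraph{Neighboring hypotheses.}
Let $\vartheta,\vartheta'$ differ only at $i$. The function $v=v_\vartheta-v_{\vartheta'}$ is supported inside $A_i$, and $|v(x)|\ge c\omega|g(qx-i)|$. The Poincar\'e inequality for functions vanishing on the boundary of a cube of side $1/q$ gives
\begin{equation}\label{eq:sep}
 \int_{A_i}\|s_\vartheta-s_{\vartheta'}\|^2=\int_{A_i}\|\nabla v\|^2\ge q^2\int_{A_i}v^2\ge c\,\epsilon^2q^{-d-2\gamma}.
\end{equation}

Let $P_\vartheta$ be the law of $\tilde s$ under $\rho_\vartheta^{\otimes n}$. Since $\mathrm{KL}(\rho_\vartheta\|\rho_{\vartheta'})\le\chi^2(\rho_\vartheta\|\rho_{\vartheta'})\le C\omega^2q^{-d}$, Pinsker's inequality gives $\TV(P_\vartheta,P_{\vartheta'})\le C\omega\sqrt{nq^{-d}}$. Privacy gives a second bound. Changing one observation moves the output law by at most $1-e^{-\alpha}+\beta\le2\alpha$ in total variation. The two samples can be coupled to differ in $n\TV(\rho_\vartheta,\rho_{\vartheta'})\le Cn\omega q^{-d}$ observations on average. Together these bounds give
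\[
 \TV(P_\vartheta,P_{\vartheta'})\le C\epsilon\min\Big(\sqrt{n/q^{d+2\gamma+2}},\ n\alpha/q^{d+\gamma+1}\Big)\le C\epsilon\le\tfrac12,
\]
because $q\ge m(n)$ and $\epsilon$ is small.

\paragraph{Averaging.}
For any value of $\tilde s$, the squared $L^2(A_i)$ distances to $s_\vartheta$ and $s_{\vartheta'}$ sum to at least half the left side of \eqref{eq:sep}. Integrating against $\min(P_\vartheta,P_{\vartheta'})$, which has mass at least $1/2$, gives
\[
 \E_\vartheta\int_{A_i}\|\tilde s-s_\vartheta\|^2+\E_{\vartheta'}\int_{A_i}\|\tilde s-s_{\vartheta'}\|^2\ge c\,\epsilon^2q^{-d-2\gamma}.
\]
Average over $\vartheta$, sum over the $q^d$ cells, and use $\rho_\vartheta\ge c$ on $[0,1]^d$. The average risk is at least $c\,\epsilon^2q^{-2\gamma}$, and $q^{-2\gamma}\ge\frac14\min(1,r_n)$. \qed

\section{The original LMC estimator}\label{app:lmc}

This appendix proves the upper bound of \citet{ghwy} for their own estimator, which we first recall. Fix $\alpha>0$ and $\beta\in(0,1]$, and let $n$ be large.

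\paragraph{The estimator.}
Put $\bar m=m(n)$ and $b=\sqrt{\log n}/\bar m$. Let $\Omega=[-R_n,R_n]^d$, where $R_n\asymp\sqrt{\log n}$ is such that $\rho(\Omega^c)\le n^{-10}$ throughout $\cP$. Let $Z_i=X_i\mathbf 1\{X_i\in\Omega\}$, with common law $P$ and empirical measure $P_n$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on $\Omega$ and to $0$ outside $2\Omega$, with $\|\nabla\chi\|\lesssim1/R_n$.

For $\nu\in\Z^d$, let $\psi_\nu$ be the tensor-product quadratic B-spline supported on $b\nu+[0,3b]^d$. These $C^1$ functions are nonnegative, sum to one, and have degree at most two in each variable on each grid cell. On a cell, $\partial_j\sum_\nu c_\nu\psi_\nu$ is a convex combination of quotients $(c_{\nu+e_j}-c_\nu)/b$ that involve only the splines that are nonzero there \citep{deboor}. In particular, $\sum_\nu\psi_\nu^2\le1$ and $\sum_\nu(\partial_j\psi_\nu)^2\le2/b^2$.

Index $\theta\in\R^J$ by the pairs $(j,\nu)$ with $\chi\psi_\nu\not\equiv0$, so that $J\lesssim\bar m^d$. With a numerical constant $C_0\ge1$, set
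\begin{gather*}
 K=C_0L(1+M+\xi\sqrt d+3\sqrt dR_n),\qquad S=dK^2+dLb^{\gamma-1},\qquad\Upsilon=\beta/(1+e^\alpha),\\
 \lambda=\min\big(r_n,\,2K^{-2}\log(1+\Upsilon/2)\big),\qquad\varepsilon=\min(r_n,\Upsilon/2),\\
 \Theta=\{\theta:\ |\theta_{j,\nu}|\le K,\ \ |\theta_{j,\nu+e_l}-\theta_{j,\nu}|\le Lb^\gamma\text{ for all admissible }j,\nu,l\},\\
 f_\theta=\chi\sum_{j,\nu}\theta_{j,\nu}\psi_\nu e_j,\qquad\ell_\theta=\tfrac12\|f_\theta\|^2+\diver f_\theta,\qquad
 U(\theta)=\frac{n\alpha}{4S}P_n\ell_\theta,\qquad\tilde U(\theta)=U(\theta)+\frac{\lambda\|\theta\|^2}{2J}.
\end{gather*}
Projected LMC starts at $0$ and repeats $\theta\leftarrow\Proj_\Theta(\theta-\frac\eta2\nabla\tilde U(\theta)+\sqrt\eta\,W)$ with fresh standard Gaussian vectors $W$. Let $\hat\theta$ be its output after $\mathcal L$ steps, where
\begin{equation}\label{eq:lmc}
 \eta=\widetilde\Theta(a_1^2/\mathcal L),\qquad
 \mathcal L=\widetilde\Omega\big((a_1/a_0)^6\max(J,\,a_1G,\,a_0a_1H)^{12}\varepsilon^{-12}\big),
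\end{equation}
with $a_0=Lb^\gamma/2$, $a_1=\sqrt JK$, $H=\lambda/J+nd\alpha/(4S)$ and $G=Ha_1+n\alpha\sqrt{2d}/(Sb)$. The tildes hide the numerical and logarithmic factors in the following mixing theorem.

\begin{lem}[\citealp{bel}, Theorem 1, rescaled]\label{lem:bel}
Let $\Theta\subset\R^J$ be a convex body lying between the centered balls of radii $a_0$ and $a_1$. Let $\tilde U$ be convex on $\Theta$, with an $H$-Lipschitz gradient of norm at most $G$. Under \eqref{eq:lmc}, the law of $\hat\theta$ is within $\varepsilon$ in total variation of the density proportional to $e^{-\tilde U}$ on $\Theta$.
\end{lem}

\begin{prop}[\citealp{ghwy}]\label{prop:lmc}
For all large $n$, the estimator $f_{\hat\theta}$ is $(\alpha,\beta)$-DP, and $\E\,R(f_{\hat\theta},\rho)\lesssim r_n\log^2n$ for every $\rho\in\cP$.
\end{prop}

The sampling and approximation steps below follow their proof. We replace their entropy integral by the standard variance bound for a linear space. We replace their variational argument by a known inequality for log-concave densities \citep{kv,dkl}, which \citet{gll} applied to the exponential mechanism.

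\begin{proof}
\emph{Sampling and privacy.}
For $\theta\in\Theta$, the spline properties give $\|f_\theta\|^2\le dK^2$ and $|\ell_\theta|\lesssim S$ everywhere, and $|\ell_\theta|\le S$ on $\Omega$. Changing one observation thus changes $U$ by at most $\alpha/2$, so a draw from $\pi\propto e^{-U}\mathbf 1_\Theta$ is $(\alpha,0)$-DP.

For $z\in\Omega$, the map $\theta\mapsto\ell_\theta(z)$ is a convex quadratic with Hessian at most the identity and linear coefficient of norm at most $\sqrt{2d}/b$. Hence Lemma~\ref{lem:bel} applies. As $0\le\tilde U-U\le\lambda K^2/2$, the density proportional to $e^{-\tilde U}$ is at least $e^{-\lambda K^2/2}\pi$. The law $\hat\pi$ of $\hat\theta$ given the data therefore satisfies
\[
 \TV(\hat\pi,\pi)\le\varepsilon+\lambda K^2/2\le\min(\Upsilon,\,Cr_n\log n).
\]
The first bound makes $\hat\theta$ private with parameters $(\alpha,(1+e^\alpha)\Upsilon)=(\alpha,\beta)$. Since $R(f_\theta,\rho)\lesssim\log n$ on $\Theta$, the second shows that replacing $\hat\pi$ by $\pi$ changes the risk by $O(r_n\log^2n)$. It remains to bound the risk under $\pi$.

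\emph{Approximation.}
Let $\theta^*_{j,\nu}=s_j(b\nu)$. Lemma~\ref{lem:score}(i) and the H\"older condition give $\theta^*\in\Theta$. For $x\in\Omega$, $f_{\theta^*}(x)$ is an average of values of $s$ within distance $3\sqrt d\,b\le1$ of $x$. Using Cauchy--Schwarz and Lemma~\ref{lem:score}(i) on $\Omega^c$, we get $R(f_{\theta^*},\rho)\lesssim b^{2\gamma}+K^2n^{-5}\lesssim r_n\log n$.

\emph{Uniform deviation.}
On $\Omega$, each $\ell_\theta$ has degree at most four in each variable on each grid cell. These functions thus span a subspace of $L^2(P)$ of dimension $D\lesssim\bar m^d$. Expanding in an orthonormal basis $\phi_1,\ldots,\phi_D$ and applying Cauchy--Schwarz and \eqref{eq:m} gives
\[
 \E\sup_{\theta\in\Theta}|(P_n-P)\ell_\theta|\le S\Big(\sum_{i=1}^D\E\big[((P_n-P)\phi_i)^2\big]\Big)^{1/2}\le S\sqrt{D/n}\lesssim S\bar m^{-1-\gamma}.
\]

\emph{Optimization.}
The field $(\theta-\theta^*)e^{-U(\theta)}$ has nonnegative outward flux through the boundary of the convex polytope $\Theta$. Convexity of $U$ and the divergence theorem give $\E_\pi U-U(\theta^*)\le\E_\pi\langle\nabla U(\theta),\theta-\theta^*\rangle\le J$. Hence
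\[
 \E_\pi P_n(\ell_\theta-\ell_{\theta^*})\le\frac{4SJ}{n\alpha}\lesssim S\bar m^{-1-\gamma}.
\]

Finally, integration by parts gives $R(f_\theta,\rho)=2\int\ell_\theta\rho+\int\|s\|^2\rho$, and $|\int\ell_\theta\rho-P\ell_\theta|\lesssim Sn^{-10}$. Therefore
\[
 R(f_\theta,\rho)\le R(f_{\theta^*},\rho)+2P_n(\ell_\theta-\ell_{\theta^*})+4\sup_{\theta'\in\Theta}|(P_n-P)\ell_{\theta'}|+CSn^{-10}.
\]
Since $S\lesssim\log n+\bar m^{1-\gamma}$, the expectation of the right side over the data and $\theta\sim\pi$ is $O(r_n\log n)$.
\end{proof}

\end{document}
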